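# HOW FAR THE SUM OF THE ABSOLUTE OFF-DIAGONAL ENTRIES CAN IMPROVE NESTEROV'S ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's theorem places the maximum of a non-diagonal real quadratic form $Q$ on $\{-1,1\}^n$ at least a fraction $\frac2\pi$ of the way from its semidefinite minimum $Q_+$ to its semidefinite maximum $Q^+$. The paper determines how much can be added to this fraction, independently of $n$, when $\sum_{i\ne j}|Q_{ij}|\le S(Q^+-Q_+)$, $S\ge\frac12$. Up to absolute constant factors, the answer is $S^{-1}e^{-\pi S/4}$. If the skewness $r=(\operatorname{tr}(Q)-Q_+)/(Q^+-Q_+)\in(0,1)$ is also fixed, the gain over the best bound depending on $r$ alone is $e^{-(\lambda(r)+o(1))S}$ as $S\to\infty$. The rate $\lambda(r)$ equals $\frac\pi4$ except on a countable dense set, where it is strictly larger. This set comes from the zeros of the Hermite polynomials of degrees $5,9,13,\dots$.

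## 1. Introduction

Let $Q(x)=x^tQx$ be a real quadratic form in $n$ variables. Following Marshall [10], write $Q_*$ and $Q^*$ for its minimum and maximum on $\{-1,1\}^n$. Write $Q_+$ and $Q^+$ for the minimum and maximum of $\langle Q,X\rangle=\sum_{i,j}Q_{ij}X_{ij}$ over all correlation matrices $X$, i.e., positive semidefinite (PSD) matrices with unit diagonal. For $Q$ not diagonal, put

$$
\theta(Q):=\frac{Q^*-Q_+}{Q^+-Q_+},\qquad r(Q):=\frac{\operatorname{tr}(Q)-Q_+}{Q^+-Q_+},\qquad \sigma(Q):=\frac{\sum_{i\ne j}|Q_{ij}|}{Q^+-Q_+}.
$$

The first ratio measures how well $Q^+$ approximates $Q^*$. The other two can be computed by semidefinite programming. They satisfy $0<r<1$ and $\sigma\ge\frac12$; see [10, Section 2]. We call $r$ the *skewness*. It is denoted by $r'$ in [10]. Results for $Q_*$ are obtained from those below by changing the sign of $Q$.

Nesterov [12] proves that $\theta\ge\frac2\pi$ and, more precisely, that

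$$
\theta\ge\omega(r):=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big).
$$

Marshall [10, Theorems 4.1 and 4.2] sets against these two bounds which involve $\sum_{i\ne j}|Q_{ij}|$. In our notation they read

$$
\theta\ge r+\alpha(1-r)-(1-\alpha)\sigma,\qquad \theta\ge r+(1-r)\,\beta\Big(\frac{\sigma}{1-r+\sigma}\Big).\tag{1}
$$

Here $\alpha\approx0.8786$ is the Goemans–Williamson constant [8] and $\beta$ is an explicit function tending to $0$ at $1$. For small $\sigma$ the bounds (1) improve on Nesterov's. For fixed $r$ and large $\sigma$ they are weaker than his. This raises the question of what the best bound using both kinds of information is. Define

$$
B(S):=\inf\{\theta(Q)\mid\sigma(Q)\le S\},\qquad B(r,S):=\inf\{\theta(Q)\mid r(Q)=r,\ \sigma(Q)\le S\},
$$

where $Q$ runs through the non-diagonal forms in any number of variables.

Much is now known about the parameters taken one at a time. The constant $\frac2\pi$ is best possible, by an example of Grothendieck; see [2]. In dimension $d$ this example has $\theta-\frac2\pi$ of order $1/d$ and $\sigma$ of order $\sqrt d$, so it gives $B(S)\le\frac2\pi+O(S^{-2})$. The improvements on $\frac2\pi$ in [4] [7] disappear as $n\to\infty$. Question 5.3 of [10], on the dependence on $n$, is answered in [1], and the sharp leading constant is found in [17]. For MAX-CUT, the optimal counterpart of (1) is determined by O'Donnell and Wu [13], following [5] [6] [9]. Like the second bound in (1), it makes no use of $Q_+$ and tends to the trivial bound as $\sigma\to\infty$. We know of no earlier result showing that $B(S)>\frac2\pi$ for every $S$.

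In Section 3 we prove that, for absolute constants $c,C>0$ and all $S\ge\frac12$,

$$
\frac2\pi+\frac cS\,e^{-\pi S/4}\le B(S)\le\frac2\pi+\frac CS\,e^{-\pi S/4};
$$

see Theorem 3.1. Thus a bound on $\sigma$ always improves Nesterov's constant, and the order of the improvement is known exactly. Corollary 3.5 gives the corresponding statement for the ratio $Q^*/Q^+$ of a PSD form.

Sections 4 and 5 bring in the skewness. For fixed $r\in(0,1)$, $B(r,S)$ decreases to an explicit limit $\overline\omega(r)$, and

$$
B(r,S)=\overline\omega(r)+e^{-(\lambda(r)+o(1))S}\qquad(S\to\infty).
$$

Theorem 5.1 identifies $\lambda(r)$ for every $r$. Choose $T>0$ so that $[-T,T]$ has standard Gaussian measure $r$. Then $\lambda(r)=\frac\pi4$, unless $T$ is a zero of a Hermite polynomial of degree $\equiv1\pmod4$. In that case $\frac\pi4<\lambda(r)<\infty$.

Several ingredients are taken from earlier work. Rounding by a truncated linear function goes back to Rietz [15]; also see [5] [6]. Its optimality against Gaussian examples is due to Khot and O'Donnell [9], and the limit $\overline\omega(r)$ is essentially a reformulation of their analysis. Mixtures of Ornstein–Uhlenbeck operators serve as examples in [9] [13]. Méla [11, Lemma 3] constructs measures of norm $O(\log\frac1\epsilon)$ with first moment $1$ and all higher odd moments at most $\epsilon$ in absolute value. Pisier [14, Remark 1.16] integrates the Ornstein–Uhlenbeck operators against them. Inserted in Lemma 2.2 below, these operators, slightly shifted, already give $B(S)\le\frac2\pi+Ce^{-cS}$. The number $\frac\pi4$ enters through the classical rate of approximation of functions analytic in a strip. The new points are the lower bounds, the exact order in Theorem 3.1, and the dependence of the rate on $r$.

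## 2. Elementary observations

The letter $k$ always denotes an odd positive integer. The letters $c,C$ denote positive constants which may change from line to line. They are absolute in Sections 2 and 3. Later they may depend on $r$ and on other parameters which have been fixed.

Let $Y$ be a standard normal variable, $\varphi$ its density, and $H_j$ the monic Hermite polynomials orthogonal for $\varphi$. Norms and inner products of functions on $\mathbb R^d$ refer to the standard Gaussian measure. Let $P_j$ be the projection onto the span of the Hermite polynomials of total degree $j$, and put $U_t=\sum_jt^jP_j$ for $|t|\le1$. Mehler's formula says that $\langle U_tf_1,f_2\rangle=\mathbb Ef_1(x)f_2(x')$, where $x,x'$ are standard Gaussian vectors with correlation $t$.

The *weights* of an odd function $f:\mathbb R\to[-1,1]$ are

$$
a_k=\|P_kf\|^2=\frac{(\mathbb Ef(Y)H_k(Y))^2}{k!}.
$$

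For the sign function, $\sum a_kt^k=\frac2\pi\arcsin t$, so

$$
a_1=\tfrac2\pi,\qquad \sum a_k=1,\qquad ck^{-3/2}\le a_k\le Ck^{-3/2}.\tag{2}
$$

By a *test function* we mean an odd real power series $h(z)=\sum h_kz^k$ with $\sum|h_k|<\infty$ and $|h|\le1$ on $[-1,1]$. Our lower bounds all come from the following inequality.

**2.1 Lemma.** *Let $f:\mathbb R\to[-1,1]$ be odd and measurable, with weights $a_k$. Let $h$ be a test function and let $\eta\ge0$ satisfy $a_k+\eta h_k\ge0$ for all $k\ge3$. Then, for $Q$ not diagonal, $r=r(Q)$ and $\sigma=\sigma(Q)$,*

$$
\theta(Q)\ge a_1+r(1-\|f\|^2)+\eta\,(h_1-rh(1)-\sigma).
$$

*Proof.* The three ratios are unchanged by positive scaling and by adding a diagonal matrix. So assume that $Q$ has zero diagonal and $Q^+-Q_+=1$. Then $Q_+=-r$, $Q^+=1-r$ and $\theta(Q)=Q^*+r$.

Choose a correlation matrix $X$ with $\langle Q,X\rangle=Q^+$, and put $q_k=\sum_{i,j}Q_{ij}X_{ij}^k$. Then $q_1=1-r$. Entrywise powers of $X$ are correlation matrices, so $q_k\ge-r$.

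Let $(Y_i)$ be a centered Gaussian vector with covariance $X$. Since $Q$ is affine in each variable, its maximum on $[-1,1]^n$ is $Q^*$. Hence

$$
Q^*\ge\mathbb E\,Q(f(Y_1),\dots,f(Y_n))=\sum a_kq_k.
$$

Also $\sum h_kq_k=\sum_{i,j}Q_{ij}h(X_{ij})\le\sigma$. Therefore

$$
Q^*+\eta\sigma\ge\sum(a_k+\eta h_k)q_k\ge a_1+\eta h_1-r\sum(a_k+\eta h_k).
$$

The last sum is $\|f\|^2+\eta h(1)$. $\square$

Note: The first bound in (1) is the case $f=\operatorname{sign}$, $\eta=1-\alpha$, $\eta h(z)=\alpha z-\frac2\pi\arcsin z$.

We turn to examples. Let $\mu$ be a finite signed measure on $[0,1]$, with total variation $\|\mu\|$ and odd moments $m_k=\int t^k\,d\mu$. Call $\mu$ *admissible* if $m_1=1$ and $0\le m_k\le1$ for all odd $k$. In this case put

$$
A:=\int\tfrac12(U_t-U_{-t})\,d\mu(t)=\sum m_kP_k.
$$

Thus $P_1\le A\le I$, and $A$ annihilates the constants.

**2.2 Lemma.** *Let $\mu$ be admissible and $0\le r<1$. Suppose that*

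$$
\langle Af,f\rangle+r(1-\|f\|^2)\le V
$$

*for all $d$ and all measurable $f:\mathbb R^d\to[-1,1]$. Then for each $\epsilon>0$ there is a non-diagonal $Q$ with $\sigma(Q)\le\|\mu\|+2$ and $\theta(Q)\le V+\epsilon$. If $r>0$, it can be chosen with $r(Q)=r$. If $r=0$, it can be chosen PSD with $Q_+=0$.*

*Proof.* Fix a small $\eta\in(0,\frac12)$. We let operators act on vector-valued functions coordinatewise. The function $v(x)=x/|x|$ has $\|P_1v\|^2=(\mathbb E|x|)^2/d$, which tends to $1$ as $d\to\infty$. Approximating $v$, we find $d$ and a function $\tilde v$ on $\mathbb R^d$, taking finitely many values, all unit vectors, with $\|P_1\tilde v\|^2\ge1-\eta$. Let $E_1,\dots,E_p$ be its level sets.

Choose an integer $q\ge(\|\mu\|+1)/\eta$ and introduce variables $x_{ia}$, $i\le p$, $a\le q$. For $0\le s\le1$ define

$$
f_x=\sum_i\Big(\frac1q\sum_ax_{ia}\Big)1_{E_i},\qquad Q(x)=\langle(A-sI)f_x,f_x\rangle.
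$$

The entries of $Q$ are $q^{-2}\langle(A-sI)1_{E_i},1_{E_j}\rangle$. For each $t$, the numbers $\langle U_t1_{E_i},1_{E_j}\rangle$ are non-negative with sum $1$. So the absolute values of the entries of $Q$ have sum at most $\|\mu\|+1$, and $|\operatorname{tr}(Q)|\le(\|\mu\|+1)/q\le\eta$.

A correlation matrix $X$ is the Gram matrix of unit vectors. Substituting these for the $x_{ia}$ gives $\langle Q,X\rangle=\langle(A-sI)F,F\rangle$, with $F$ vector-valued and $|F|\le1$. This number lies in $[-s,1-s]$. A constant unit vector $F$ gives $-s$, and $F=\tilde v$ gives at least $1-\eta-s$. Thus

$$
Q_+=-s,\qquad 1-\eta\le Q^+-Q_+\le1.
$$

In particular $Q$ is not diagonal, $r(Q)$ is continuous in $s$, and $|r(Q)-s|\le4\eta$.

If $r=0$ take $s=0$, so that $Q$ is PSD. If $r>0$ and $\eta$ is small, the intermediate value theorem provides $s$ with $r(Q)=r$. In both cases $|s-r|\le4\eta$, so

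$$
Q^*-Q_+=\max_x\big\{\langle Af_x,f_x\rangle+s(1-\|f_x\|^2)\big\}\le V+4\eta.
$$

Hence $\theta(Q)\le\frac{V+4\eta}{1-\eta}$ and $\sigma(Q)\le\frac{\|\mu\|+1}{1-\eta}$. Take $\eta$ small enough. $\square$

## 3. The best error bound involving $\sum_{i\ne j}|Q_{ij}|$

**3.1 Theorem.** *There are absolute constants $c,C>0$ such that, for all $S\ge\frac12$,*

$$
\frac cS\,e^{-\pi S/4}\le B(S)-\frac2\pi\le\frac CS\,e^{-\pi S/4}.
$$

*The upper bound is witnessed by PSD forms with $Q_+=0$.*

Both halves use the function $\operatorname{artanh}$, which maps the unit disc onto the strip $|\operatorname{Im}u|<\frac\pi4$. Its boundary values are

$$
\operatorname{artanh}(e^{\pm iy})=\tfrac12\log\cot\tfrac y2\pm\tfrac{\pi i}4,\qquad 0<y<\pi.\tag{3}
$$

Both halves also reduce to an estimate for the same integral,

$$
J(\xi,m):=\int_0^\pi(1-e^{4iy})\,e^{i\psi(y)}\,dy,\qquad \psi(y)=my+\tfrac\xi2\log\cot\tfrac y2.
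$$

**3.2 Lemma.** *For $\xi\ge1$ and $m\in\mathbb R$, $|J(\xi,m)|\le C\xi^{-1/2}$. If $|m|\le\xi/4$, then $|J(\xi,m)|\le C\xi^{-1}$.*

*Proof.* We use van der Corput's lemma [16, Chapter VIII, §1.2]. The integral of $e^{i\psi}$ over an interval has modulus at most $C\rho^{-1/2}$ if $|\psi''|\ge\rho$ there. It has modulus at most $C\rho^{-1}$ if $\psi'$ is monotone and $|\psi'|\ge\rho$. In our case

$$
\psi'(y)=m-\frac\xi{2\sin y},\qquad \psi''(y)=\frac{\xi\cos y}{2\sin^2y}.
$$

For $0<y<\frac\pi2$ put $I(y)=\int_0^ye^{i\psi}$. Then $|I(y)|\le C(\xi\cos y)^{-1/2}$, and $|I(y)|\le C/\xi$ if $|m|\le\xi/4$. Since $1-e^{4iy}$ vanishes at $0$ and $\frac\pi2$,

$$
\Big|\int_0^{\pi/2}(1-e^{4iy})e^{i\psi(y)}\,dy\Big|\le4\int_0^{\pi/2}|I(y)|\,dy.
$$

As $(\cos y)^{-1/2}$ is integrable, both bounds hold for this half of $J$. The other half is treated in the same way, using $\int_y^\pi e^{i\psi}$. $\square$

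**3.3 Lemma.** *For $L\ge1$, $h(z)=(1-z^4)^3\sin(L\operatorname{artanh}z)$ is a test function with $h_1=L$ and*

$$
|h_k|\le CLe^{\pi L/4}k^{-3/2}.
$$

*Proof.* Only the coefficient bound needs proof. The function $W(z)=(1-z^4)e^{iL\operatorname{artanh}z}$ is continuous on the closed disc. By Cauchy's formula and (3), its $j$-th Taylor coefficient is

$$
\frac1{2\pi}\big(e^{-\pi L/4}J(L,-j)-e^{\pi L/4}J(L,j-4)\big).
$$

By Lemma 3.2 this has modulus at most $CL^{-1/2}e^{\pi L/4}$.

Now $h_k$ is the imaginary part of the $k$-th coefficient of $(1-z^4)^2W(z)$. Applying $z\frac d{dz}$ twice to this function multiplies that coefficient by $k^2$. Since $\operatorname{artanh}'z=(1+z^2)/(1-z^4)$, the result is $W(z)$ times a polynomial of degree at most $8$ with coefficients $O(L^2)$. Consequently

$$
|h_k|\le CL^{-1/2}e^{\pi L/4}\min\{1,L^2/k^2\}\le CL^{-1/2}e^{\pi L/4}(L/k)^{3/2}.\qquad\square
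$$

The measure in the next lemma is adapted from the interpolation formula used to prove Bernstein's inequality; see [3, Chapter 11].

**3.4 Lemma.** *For $L$ sufficiently large and $\epsilon=L^{-1/2}e^{-\pi L/4}$, there is an admissible $\mu$ with $\|\mu\|\le L+1$ and*

$$
m_k\le C\epsilon\,\big(L^{-1/2}+\min\{1,k/L\}\big)\qquad(k\ge3).
$$

*Proof.* For $j\ge0$ put

$$
u_j=\frac{(2j+1)\pi}{2L},\qquad w_j=\frac{8L(-1)^j}{\pi^2(2j+1)^2},\qquad t_j=\tanh u_j.
$$

Then $\sum|w_j|=L$, and $\Delta(\xi)=\sum w_j\sin(\xi u_j)$ is the triangular wave of period $4L$ which equals $\xi$ on $[-L,L]$. In particular $|\Delta(\xi)-\xi|\le2(\xi-L)$ for $\xi\ge L$. Writing $\delta_t$ for the unit mass at $t$, let

$$
\mu_0=\sum_jw_j(1-t_j^2)(1-t_j^4)\,\delta_{t_j}.
$$

Then $\|\mu_0\|\le L$. The $k$-th moment of $\mu_0$ is $\sum w_jF_k(u_j)$, where $F_k(u)=t^k(1-t^2)(1-t^4)$, $t=\tanh u$.

The function $F_k$ is an odd Schwartz function. Substitute $t=\tanh u$ in its Fourier transform and move the path to the upper unit semicircle. By (3) this gives

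$$
\int_{\mathbb R}F_k(u)e^{i\xi u}\,du=\int_{-1}^1t^k(1-t^4)e^{i\xi\operatorname{artanh}t}\,dt=-ie^{-\pi\xi/4}J(\xi,k+1).
$$

Thus $F_k(u)=\frac1\pi\int_0^\infty s_k(\xi)\sin(\xi u)\,d\xi$, with $|s_k(\xi)|=e^{-\pi\xi/4}|J(\xi,k+1)|$. It follows that

$$
\Big|\int t^k\,d\mu_0-F_k'(0)\Big|=\frac1\pi\Big|\int_L^\infty s_k(\xi)(\Delta(\xi)-\xi)\,d\xi\Big|\le Ce^{-\pi L/4}\sup_{\xi\ge L}|J(\xi,k+1)|.
$$

By Lemma 3.2 this is at most $C\epsilon$, and at most $C\epsilon L^{-1/2}$ if $k+1\le L/4$. If $k+1>L/4$ and $L$ is large, then $1-(1-\frac1L)^k\ge\frac1{10}$. So for all $k$ the error is at most $C_0\epsilon p_k$, where $C_0$ is absolute and

$$
p_k=L^{-1/2}+1-(1-\tfrac1L)^k\le L^{-1/2}+\min\{1,k/L\}.
$$

Add to $\mu_0$ the measure $C_0\epsilon\big((1+L^{-1/2})\delta_1-\delta_{1-1/L}\big)$, whose moments are $C_0\epsilon p_k$ and whose norm is at most $3C_0\epsilon$. We have $F_1'(0)=1$ and $F_k'(0)=0$ for $k\ge3$. So the sum has first moment at least $1$, and $k$-th moment in $[0,2C_0\epsilon p_k]$ for $k\ge3$. Divide it by its first moment. $\square$

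*Proof of Theorem 3.1.* For the lower bound take $f=\operatorname{sign}$, and take $h$ from Lemma 3.3 with $L=S+2$. By (2), the hypothesis of Lemma 2.1 holds with $\eta=cS^{-1}e^{-\pi S/4}$ for any sufficiently small absolute constant $c$. Hence every non-diagonal $Q$ satisfies

$$
\theta(Q)\ge\tfrac2\pi+\eta\,(S+1-\sigma(Q)),\tag{4}
$$

and $B(S)\ge\frac2\pi+\eta$.

For the upper bound, the form $(x_1+x_2)^2$ takes care of any bounded range of $S$, so assume that $S$ is large. Take $\mu$ and $\epsilon$ from Lemma 3.4 with $L=S-3$. The operator $A'=A-P_1$ is PSD and has norm at most $C\epsilon$.

Let $f:\mathbb R^d\to[-1,1]$. Write $P_1f=\ell Y$, where $\ell\ge0$ and $Y$ is a linear function of norm $1$. Put $f_0=\operatorname{sign}Y$ and $\ell_0=\sqrt{2/\pi}$. Then $\ell_0-\ell=\mathbb E\,|Y||f-f_0|\ge0$. Separating the cases $|Y|\le L^{-1/2}$ and $|Y|>L^{-1/2}$, we obtain

$$
\|f-f_0\|^2\le4L^{-1/2}+2L^{1/2}(\ell_0-\ell).
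$$

By (2) and Lemma 3.4,

$$
\langle A'f_0,f_0\rangle=\sum_{k\ge3}m_ka_k\le C\epsilon\sum_kk^{-3/2}\big(L^{-1/2}+\min\{1,k/L\}\big)\le C\epsilon L^{-1/2}.
$$

Since $\ell^2\le\frac2\pi-\ell_0(\ell_0-\ell)$, these estimates give

$$
\begin{aligned}
\langle Af,f\rangle&\le\ell^2+2\langle A'f_0,f_0\rangle+2\langle A'(f-f_0),f-f_0\rangle\\
&\le\tfrac2\pi+C\epsilon L^{-1/2}-(\ell_0-C\epsilon L^{1/2})(\ell_0-\ell).
\end{aligned}
$$

For large $L$ this is at most $\frac2\pi+CL^{-1}e^{-\pi L/4}$. Now apply Lemma 2.2 with $r=0$, noting that $\|\mu\|+2\le S$. $\square$

Note: The function $h$ enters only in the analysis. The improved bound is achieved, in expectation, by the unmodified random hyperplane rounding of [8].

**3.5 Corollary.** *Let $S\ge\frac12$. If $Q$ is PSD and $\sum_{i\ne j}|Q_{ij}|\le SQ^+$, then*

$$
Q^*\ge\Big(\frac2\pi+\frac cS\,e^{-\pi S/4}\Big)Q^+.
$$

*Apart from the value of the absolute constant $c>0$, this is best possible.*

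*Proof.* Choose $c$ in (4) so small that $p=\frac2\pi+\eta(S+1)\le1$. Then (4) reads

$$
Q^*\ge(1-p)Q_++pQ^+-\eta\sum_{i\ne j}|Q_{ij}|,
$$

and this also holds for diagonal $Q$. Since $Q_+\ge0$, the right side is at least $(\frac2\pi+\eta)Q^+$. The last assertion follows from that of Theorem 3.1. $\square$

## 4. The rounding function for a given skewness

Fix $r\in(0,1)$ and define $T=T(r)>0$ by $\mathbb P(|Y|\le T)=r$. Put

$$
f_T(y):=\max\{-1,\min\{1,y/T\}\},\qquad \overline\omega(r):=r^2+\frac{2r\varphi(T)}T.
$$

From now on $a_k$ denotes the weights of $f_T$. Integration by parts, using $(H_j\varphi)'=-H_{j+1}\varphi$, gives

$$
a_1=\frac{r^2}{T^2},\qquad a_k=\frac{4\varphi(T)^2H_{k-2}(T)^2}{T^2\,k!}\quad(k\ge3).\tag{5}
$$

It also gives $\|f_T\|^2=1-r+(r-2T\varphi(T))/T^2$, so

$$
a_1+r(1-\|f_T\|^2)=\overline\omega(r).\tag{6}
$$

Figure 1 compares $\overline\omega$ with Nesterov's function.

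**Figure 1.**

| $r$ | $\omega(r)$ | $\overline\omega(r)$ |
|---|---|---|
| 0.25 | 0.657 | 0.658 |
| 0.50 | 0.718 | 0.721 |
| 0.75 | 0.826 | 0.831 |
| 0.90 | 0.919 | 0.923 |
| 0.95 | 0.957 | 0.959 |

We need the extremal property of $f_T$ (compare [9]) with a quadratic remainder.

**4.1 Lemma.** *There is $c=c(r)>0$ such that, for every $d$ and every measurable $f:\mathbb R^d\to[-1,1]$, some linear function $Y$ of norm $1$ satisfies*

$$
\|P_1f\|^2+r(1-\|f\|^2)\le\overline\omega(r)-c\,\|f-f_T(Y)\|^2.
$$

*Proof.* Write $P_1f=\ell Y$ with $0\le\ell\le1$. The concave quadratic $z\mapsto2\ell Yz-rz^2$ attains its maximum on $[-1,1]$ at $z_\ell=\max\{-1,\min\{1,\ell Y/r\}\}$. At any $z\in[-1,1]$ it falls short of this maximum by at least $r(z-z_\ell)^2$. Hence

$$
\ell^2-r\|f\|^2=\mathbb E(2\ell Yf-rf^2)-\ell^2\le\Psi(\ell)-r\|f-z_\ell\|^2,
$$

where $\Psi(\ell)=\mathbb E(2\ell Yz_\ell-rz_\ell^2)-\ell^2$. For $\ell>0$,

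$$
\Psi'(\ell)=2\,\mathbb E(Yz_\ell)-2\ell=\frac{2\ell}r\big(\mathbb P(|Y|\le r/\ell)-r\big).
$$

So $\Psi$ has its unique maximum at $\ell_0=r/T$, and $\Psi''(\ell_0)<0$. By compactness, $\Psi(\ell)\le\Psi(\ell_0)-c(\ell-\ell_0)^2$ on $[0,1]$. Now $z_{\ell_0}=f_T(Y)$, and $\Psi(\ell_0)+r=\overline\omega(r)$ by (6). The result follows since $\|z_\ell-z_{\ell_0}\|\le|\ell-\ell_0|/r$. $\square$

Unlike the weights of the sign function, the weights (5) can be very small, or zero. We check that this happens rarely.

**4.2 Lemma.**

(1) *There is a set $D$ of odd integers $\ge3$, depending on $r$, with $\sum_{k\in D}\frac{\log k}k<\infty$ and $a_k\ge ck^{-7/2}$ for $k\notin D$.*

(2) *The positive zeros of $H_5,H_9,H_{13},\dots$ are dense in $(0,\infty)$.*

*Proof.* For $k\ge3$ put $\nu=\sqrt{k-3/2}$ and

$$
v_k(y)=\nu\,e^{-y^2/4}H_{k-2}(y)/H_{k-2}'(0).
$$

Hermite's equation gives $v_k''+\nu^2v_k=\frac{y^2}4v_k$, with $v_k(0)=0$ and $v_k'(0)=\nu$. Therefore

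$$
v_k(y)=\sin\nu y+\frac1{4\nu}\int_0^y\sin(\nu(y-s))\,s^2v_k(s)\,ds.
$$

By Gronwall's inequality, $v_k(y)=\sin\nu y+O(1/\nu)$ uniformly on bounded intervals. So $v_k$ changes sign in any given interval once $k$ is large. This proves the second assertion.

We have $|H_{k-2}'(0)|=1\cdot3\cdots(k-2)$. By (5) and Stirling's formula, $a_k\ge ck^{-5/2}v_k(T)^2$. Let $D=\{k\ge3\mid|v_k(T)|\le1/\nu\}$. The required bound then holds outside $D$. For $k\in D$ we have $|\sin\nu T|\le C/\nu$, so $|\nu-\pi j/T|\le C/\nu$ for some integer $j\ge0$. Hence $|k-(\pi j/T)^2|\le C$. Thus $D$ has $O(\sqrt N)$ elements below $N$, and the series converges. $\square$

## 5. The best error bound for a given skewness

Let $\mathcal E$ be the set of odd entire functions $g$ which are real on $\mathbb R$ and satisfy $|g(w)|\le e^{|\operatorname{Im}w|}$ for all $w\in\mathbb C$. It is convex and contains $\sin$. By Montel's theorem it is compact for locally uniform convergence. For a set $K$ of odd integers $\ge3$, define

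$$
b(K):=\max\{g'(0)\mid g\in\mathcal E,\ g^{(k)}(0)\ge0\text{ for all }k\in K\}.
$$

This is the best constant in Bernstein's inequality at the origin under sign conditions on the higher derivatives. The set which concerns us is

$$
Z=Z(r):=\{k\ge3\mid H_{k-2}(T)=0\}=\{k\ge3\mid a_k=0\}\subseteq D.
$$

**5.1 Theorem.** *Fix $r\in(0,1)$. Then $0<b(Z)\le1$ and, as $S\to\infty$,*

$$
B(r,S)=\overline\omega(r)+e^{-(\lambda(r)+o(1))S},\qquad\text{where }\ \lambda(r)=\frac{\pi}{4\,b(Z)}.
$$

*Moreover $\lambda(r)>\frac\pi4$ if and only if $T(r)$ is a zero of one of $H_5,H_9,H_{13},\dots$. These values of $r$ form a countable dense subset of $(0,1)$. For all other $r$, $\lambda(r)=\frac\pi4$.*

In particular $\overline\omega$ is the best function which can replace $\omega$ in Nesterov's bound. We prepare the proof with three lemmas.

**5.2 Lemma.**

(1) *$b(K)=\lim_{N\to\infty}b(K\cap[1,N])$.*

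(2) *$b(K)\le1$, with equality if and only if $K$ has no element $\equiv3\pmod4$.*

(3) *If $K$ is finite, some $g_0\in\mathcal E$ has $g_0^{(k)}(0)>0$ for all $k\in K$. In this case there are $\tau_k\ge0$ such that*

$$
g'(0)+\sum_{k\in K}\tau_kg^{(k)}(0)\le b(K)\qquad\text{for all }g\in\mathcal E.\tag{7}
$$

*Proof.* The first assertion follows from the compactness of $\mathcal E$.

For the second, use the estimate $|\cos w|\ge ce^{|\operatorname{Im}w|}$, valid at distance at least $1$ from the zeros of $\cos$. Summing the residues of $g(w)/(w^2\cos w)$ gives the classical formula

$$
g'(0)=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\,g\big((j+\tfrac12)\pi\big),\qquad g\in\mathcal E.
$$

So $g'(0)\le1$, and equality forces $g$ to agree with $\sin$ at all zeros of $\cos$. Then $(g-\sin)/\cos$ is entire, bounded and zero at the origin, so $g=\sin$. It remains to note that $\sin^{(k)}(0)<0$ exactly when $k\equiv3\pmod4$.

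For the third, the monomials $\xi^k$, $k\in K$, are linearly independent on $(0,1]$. So a linear combination of the functions $\sin\xi w$, $0<\xi\le1$, can have any prescribed derivatives of these orders at $0$. A small positive multiple of a suitable combination serves as $g_0$. This is Slater's condition for the convex program defining $b(K)$, and the $\tau_k$ are its Lagrange multipliers. $\square$

The next lemma removes the coefficients of large index in $D$ at little cost.

**5.3 Lemma.** *For each $N\ge1$ there are numbers $\kappa_k\in[-1,1]$, with $\kappa_k>0$ for $k\le N$ and $\kappa_k=0$ for $k\in D$, $k>N$, such that the map*

$$
\sum h_kz^k\mapsto\sum\kappa_kh_kz^k
$$

*preserves both $\mathcal E$ and the set of test functions. They can be chosen so that $\kappa_1\to1$ as $N\to\infty$.*

*Proof.* For $p\in D$ consider the map

$$
h(z)\mapsto\frac{h(p^{-1/p}z)-p^{-1}h(z)}{1+p^{-1}}.
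$$

By the triangle inequality it preserves both classes. It multiplies $h_k$ by

$$
\kappa_{k,p}=\frac{p^{-k/p}-p^{-1}}{1+p^{-1}}\in[-1,1].
$$

This factor is positive for $k<p$ and zero for $k=p$, and $1-\kappa_{k,p}\le(k\log p+2)/p$. Put $\kappa_k=\prod_{p\in D,\,p>N}\kappa_{k,p}$. Lemma 4.2 (1) gives the stated properties of these numbers. Finite compositions of the maps preserve both classes. By dominated convergence in the power series, so does their limit. $\square$

The last lemma produces measures of smaller norm when the moments indexed by $K$ need not be exponentially small.

**5.4 Lemma.** *Fix a finite set $K$ of odd integers $\ge3$. For $L$ sufficiently large there is an admissible $\mu$ with $\|\mu\|\le b(K)L+2$ and*

$$
m_k\le CL^{-2}\quad(k\in K),\qquad m_k\le CLe^{-\pi L/4}\quad(k\ge3,\ k\notin K).
$$

*Here $C$ depends only on $K$.*

*Proof.* For an odd real polynomial $G=\sum G_kz^k$, write $|G|_\infty=\max_{[0,1]}|G|$ and $|G|_1=\sum|G_k|$. With $\tau_k$ as in (7), define

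$$
\Lambda(G)=G_1+\sum_{k\in K}\tau_kL^{1-k}k!\,G_k.
$$

We claim that, for large $L$,

$$
\Lambda(G)\le(b(K)L+1)|G|_\infty+\epsilon|G|_1,\qquad\epsilon=CLe^{-\pi L/4}.\tag{8}
$$

Put $F(u)=e^{-u^2}G(\tanh u)$. Comparing Taylor series, $G_1=F'(0)$, and $k!\,G_k-F^{(k)}(0)$ is a fixed linear combination of the $F^{(j)}(0)$, $j\le k-2$.

Since $|\tanh u|\le1$ for $|\operatorname{Im}u|\le\frac\pi4$, a shift of contour bounds the Fourier transform by $|\hat F(\xi)|\le Ce^{-\pi|\xi|/4}|G|_1$. So the function $F_L(u)=\frac1{2\pi}\int_{-L}^L\hat F(\xi)e^{i\xi u}\,d\xi$ satisfies

$$
\sup_{\mathbb R}|F^{(j)}-F_L^{(j)}|\le C_jL^je^{-\pi L/4}|G|_1.\tag{9}
$$

In particular $M:=\sup_{\mathbb R}|F_L|\le|G|_\infty+Ce^{-\pi L/4}|G|_1$.

An entire function of exponential type at most $L$ which is bounded by $M$ on $\mathbb R$ is bounded by $Me^{L|\operatorname{Im}w|}$ on $\mathbb C$ [3, Theorem 6.2.4]. As $F_L$ is odd and real on $\mathbb R$, the function $F_L(w/L)$ therefore lies in $M\mathcal E$. Cauchy's estimates give $|F_L^{(j)}(0)|\le C_jL^jM$, and (7) gives

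$$
F_L'(0)+\sum_{k\in K}\tau_kL^{1-k}F_L^{(k)}(0)\le b(K)LM.
$$

Express $\Lambda(G)$ through the derivatives of $F$ at $0$, and replace $F$ by $F_L$ using (9). This yields

$$
\Lambda(G)\le(b(K)L+C/L)M+CLe^{-\pi L/4}|G|_1,
$$

which proves (8).

Embed the odd polynomials in $C[0,1]\times\ell^1$ by $G\mapsto(G,(G_k))$, and use the right side of (8) as the norm. The Hahn–Banach and Riesz theorems give a signed measure $\mu_0$ with $\|\mu_0\|\le b(K)L+1$ and $|\int t^k\,d\mu_0-\Lambda(z^k)|\le\epsilon$ for all $k$. The $k$-th moment of $\mu_0+\epsilon\delta_1$ lies in $[\Lambda(z^k),\Lambda(z^k)+2\epsilon]$. Divide this measure by its first moment, which is at least $1$. $\square$

*Proof of Theorem 5.1.* Write $b=b(Z)$. Applying Lemma 5.3 with $N=1$ to $\sin$ shows that $b\ge\kappa_1>0$. The inequality $b\le1$ and the description of the exceptional set follow from Lemmas 5.2 (2) and 4.2 (2). It remains to prove the asymptotic formula.

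*Lower bound.* Fix $\epsilon\in(0,1)$, and fix $N$ so that $\kappa_1\ge1-\epsilon$ in Lemma 5.3. Put $K=Z\cap[1,N]$. Take a convex combination of a maximizer for $b(Z)$ and the function $g_0$ of Lemma 5.2 (3). This gives $g\in\mathcal E$ with $g'(0)\ge(1-\epsilon)b$ and $g^{(k)}(0)>0$ for $k\in K$. Put

$$
L=\frac{S+2}{(1-\epsilon)^3b},\qquad g\big(L\operatorname{artanh}((1-\epsilon)z)\big)=\sum d_kz^k.
$$

This function is bounded by $1$ on $[-1,1]$ and by $e^{\pi L/4}$ on the disc $|z|<(1-\epsilon)^{-1}$. So $|d_k|\le e^{\pi L/4}(1-\epsilon)^k$, and it is a test function. Hence so is $h(z)=\sum\kappa_kd_kz^k$, and $h_1\ge(1-\epsilon)^3bL=S+2$.

We verify the hypothesis of Lemma 2.1 for $f=f_T$. If $k\in K$, then $d_k$ is a polynomial in $L$ with leading term $(1-\epsilon)^kg^{(k)}(0)L^k/k!$, so $h_k>0$ for large $S$. If $k\in D$ and $k>N$, then $h_k=0$. Every other $k\ge3$ has $a_k>0$, and all but finitely many of them lie outside $D$. By Lemma 4.2 (1), they all satisfy $a_k\ge c(1-\epsilon)^k$ with $c$ independent of $S$.

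So we may take $\eta=ce^{-\pi L/4}$. By (6), $B(r,S)\ge\overline\omega(r)+\eta$ for large $S$. Letting $S\to\infty$ and then $\epsilon\to0$,

$$
\liminf_{S\to\infty}\frac1S\log\big(B(r,S)-\overline\omega(r)\big)\ge-\frac\pi{4b}.
$$

*Upper bound.* Fix $N$ and put $K=Z\cap[1,N]$, so that $b(K)\ge b>0$. Take $\mu$ from Lemma 5.4 with $L=(S-4)/b(K)$. Let $f:\mathbb R^d\to[-1,1]$, and choose $Y$ as in Lemma 4.1. For $k\in K$ we have $a_k=0$, so $P_kf=P_k(f-f_T(Y))$. Therefore

$$
\begin{aligned}
\langle Af,f\rangle+r(1-\|f\|^2)&=\|P_1f\|^2+r(1-\|f\|^2)+\sum_{k\ge3}m_k\|P_kf\|^2\\
&\le\overline\omega(r)-(c-CL^{-2})\|f-f_T(Y)\|^2+CLe^{-\pi L/4}.
\end{aligned}
$$

For large $L$ the middle term can be dropped. Since $\|\mu\|+2\le S$, Lemma 2.2 gives $B(r,S)\le\overline\omega(r)+CLe^{-\pi L/4}$. Thus

$$
\limsup_{S\to\infty}\frac1S\log\big(B(r,S)-\overline\omega(r)\big)\le-\frac\pi{4b(K)}.
$$

Let $N\to\infty$ and use Lemma 5.2 (1). $\square$

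**5.5 Example.** The polynomial $H_5(y)=y^5-10y^3+15y$ vanishes at $T=\sqrt{5-\sqrt{10}}$, which corresponds to $r\approx0.825$. At this skewness $f_T$ has no Hermite component of degree $7$. An example can therefore carry an eigenvalue of order $S^{-6}$ in that degree without raising its maximum, and this freedom saves a fixed proportion of $\sum_{i\ne j}|Q_{ij}|$. The zero $T=\sqrt3$ of $H_3$ gives the same freedom in degree $5$, but there it yields no such saving, since $b(\{5\})=1$.

## 6. Conclusion

The bounds of [10] involving $\sum_{i\ne j}|Q_{ij}|$ cease to improve on Nesterov's once $\sigma$ is large. Theorem 3.1 shows that an improvement independent of $n$ persists under every constraint $\sigma\le S$, and that its exact order is $S^{-1}e^{-\pi S/4}$. Theorem 5.1 gives the exponential rate of the improvement when the skewness is also fixed. In that setting we have not determined the subexponential factor, and we have no closed form for $b(Z)$ at the exceptional values of $r$. We also do not know whether $Se^{\pi S/4}(B(S)-\frac2\pi)$ converges, or how many variables nearly extremal forms require.
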